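# Quantiles Against Expectations: Minimax Limits of Generative Metamodeling When Only the Queried Estimand Is Linear

Claude

*Autonomous unpublished manuscript*

**Abstract.** A generative metamodel is trained before the estimand is chosen, and is meant to replace metamodels tailored to single estimands. We determine the statistical cost of this replacement when only the queried estimand is assumed linear in the $p$ covariates. A tailored metamodel then has error $n^{-1/2}$ after $n$ simulation runs. We assume that true and generated outputs lie in $[0,1]$, that the conditional distribution function has $r$ bounded derivatives and a density bounded below, and that the target covariate is interior to a known random design.

The minimax expected error over all generators is of order $n^{-1/2}$ for the mean together with all quantiles, and for the mean together with all survival probabilities. It is $n^{-r/(2r+1)}$ for quantiles together with survival probabilities. For all three it is $n^{-r/(2r+p)}$, the rate available with no linearity at all. Serving $k$ quantile levels and all expectations of functions of bounded variation gives $n^{-r/(2r+\min(k,p))}$. With $k$ smooth nonlinear estimands that satisfy a rank condition in place of the quantiles, $r$ becomes $r+1$. All bounds match up to constants. Finally, percentile intervals of level above $1/2$, computed from any ensemble of generators, cannot be uniformly valid with root-$n$ width for both linear quantiles and linear survival probabilities.

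**Keywords:** generative metamodeling; conditional uncertainty quantification; quantile regression; minimax rate; bootstrap

## 1. Introduction

Many simulation-based decisions are made after a covariate is observed, when there is no time left to run the simulator. A classical metamodel prepares for this by learning one summary of the output offline. A generative metamodel (Hong et al., 2023) learns to sample the output, so the user can choose the summary later. Liang and Zhang (2026) combine such generators with the bootstrap and report confidence intervals for means, quantiles and survival probabilities. They propose this as a more flexible alternative to bootstrapping a tailored metamodel, as in Barton et al. (2014).

The two approaches rest on different assumptions. A tailored linear metamodel is root-$n$ accurate as soon as its own estimand is linear in the covariates. The guarantees for quantile-regression-based generative metamodeling (QRGMM) and its accelerated version E-QRGMM assume that every conditional quantile is linear. Liang and Zhang observe good performance on an inventory simulator that violates this assumption. This raises a question about the whole approach: *can one generator, built without knowing the query, be as accurate as the tailored metamodel whenever that metamodel is correctly specified?*

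In this paper, we show that the answer is no in general, and we compute the loss. We consider true and generated outputs in $[0,1]$, an $r$-smooth conditional distribution with density bounded below, a known random design, and an interior covariate value. The best worst-case expected errors are as follows.

| Estimands that one generator must serve | Minimax error |
|---|---|
| Mean and all quantiles | $n^{-1/2}$ |
| Mean and all survival probabilities | $n^{-1/2}$ |
| All quantiles and all survival probabilities | $n^{-r/(2r+1)}$ |
| Mean, all quantiles and all survival probabilities | $n^{-r/(2r+p)}$ |

In the last row, exact linearity of the queried estimand gives the generator no gain in rate. Accuracy $\varepsilon$ takes order $\varepsilon^{-2-p/r}$ simulation runs, against $\varepsilon^{-2}$ for tailored metamodels.

The simplest obstruction involves two estimands. A linear $\tau$-quantile crosses a threshold $y$ on a hyperplane of covariates. A linear survival probability at $y$ crosses $1-\tau$ on another. Data can place these hyperplanes slightly apart while containing too few runs near them to show which linear model is right. Each tailored metamodel may trust its own hyperplane. A single distribution cannot agree with both.

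Our contributions, in the setting above, are the following.

- We classify all combinations of means, quantiles and survival probabilities (Theorem 1). The lower bounds hold for every architecture and computing budget. Explicit generators attain them.
- We show that each quantile level served alongside all bounded-variation expectations costs one nonparametric dimension, up to $p$ (Theorem 2). Smooth nonlinear estimands, such as ratios of expectations, have an analogous cost under a rank condition (Theorem 3).
- We derive lower bounds on the width of uniformly valid bootstrap percentile intervals built from generators (Corollary 1).

Section 2 reviews related work and Section 3 states the problem. Section 4 constructs the generators, Section 5 gives the theory, and Section 6 concludes. Proofs are in the appendices.

## 2. Related literature

**Generative metamodeling.** Hong et al. (2023) prove consistency of QRGMM when all conditional quantiles are linear. Under the same specification, Liang and Zhang (2026) reduce the number of central quantile levels needed for root-$n$ accuracy. Hong et al. (2026) discuss the choice between tailored predictors and reusable generators for expected-cost decisions. Schmidt-Hieber and Zamolodtchikov (2024), Tang and Yang (2025) and Park et al. (2026) study minimax rates for learning the whole conditional law. Here the loss concerns one estimand, and only that estimand has parametric structure.

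**One estimator for many functionals.** Bickel and Ritov (2003) ask when a nonparametric estimator can be plugged into many functionals without loss. The closest work we know is Han (2021), on symmetric properties of discrete distributions. Under a side condition on the estimator, he shows that a single plug-in estimator loses a factor $\sqrt{\log n}$ in a high-accuracy regime. Our risk orders the infimum and the suprema as his does, and we use his device of attaching different losses to different hypotheses. Our loss is polynomial in $n$, and it already occurs for two fixed estimands.

**Quantile and distribution regression.** Conditional quantiles (Koenker and Bassett, 1978) and conditional probabilities (Foresi and Peracchi, 1995) are usually modeled separately. Koenker et al. (2013) compare the two approaches. Our generators adapt two known ideas. Regression quantiles are monotone at the design centroid (Bassett and Koenker, 1982). Mixing distributions that share a quantile preserves that quantile, an instance of the convex level set property (Osband, 1985; Noarov and Roth, 2023). Higher-order kernels and the rate $n^{-r/(2r+p)}$ are classical (Stone, 1980; Tsybakov, 2009).

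## 3. Problem formulation

We observe independent simulation runs $(X_i,Y_i)$, $i=1,\dots,n$, with $X_i\in\mathcal X\subset\mathbb R^p$. The output has conditional distribution function $F(y\mid x)$. The target covariate $x^*$ is interior to $\mathcal X$. We choose coordinates so that $x^*=0$ and the closed unit ball $\mathbb B$ lies in $\mathcal X$.

**Assumption 1.** The set $\mathcal X$ is compact and convex. The covariates have a known density $\pi$, bounded above and away from zero on $\mathcal X$. For a given integer $r\ge1$ and constant $L\ge2$, the law $F$ belongs to the class $\mathcal F$ defined by two conditions:

- $F(0\mid x)=0$, $F(1\mid x)=1$ and $\partial_yF\ge1/2$ on $[0,1]\times\mathcal X$.
- All partial derivatives of $F$ in $(y,x)$ of orders $1,\dots,r$ are continuous and bounded by $L$.

An *estimand* is a functional $\psi(G)$ of a distribution function $G$. We use

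$$
\mu(G)=\int y\,dG,\qquad q_\tau(G)=G^{-1}(\tau),\qquad s_y(G)=1-G(y),\qquad e_g(G)=\int g\,dG,
$$

where $G^{-1}(\tau)=\inf\{y:G(y)\ge\tau\}$. The corresponding families are

$$
\mathcal M=\{\mu\},\qquad \mathcal Q=\{q_\tau:0<\tau<1\},\qquad \mathcal S=\{s_y:0<y<1\},
$$

and the family $\mathcal E$ of all $e_g$ for which $g$ has total variation at most one on $[0,1]$. Thus $\mathcal M\cup\mathcal S\subset\mathcal E$.

Write $\psi(x)=\psi(F(\cdot\mid x))$. We call $\psi$ *linear under $F$* if this function is affine on $\mathcal X$. Let $\mathcal F(\psi)$ be the set of such laws in $\mathcal F$.

A *generator* is any measurable, possibly randomized, rule that maps the data to a distribution $\hat G$ on $[0,1]$. It may depend on $x^*$, on the constants in Assumption 1, and on the family $\Psi$ of possible queries. It may not depend on the query itself. The minimax error is

$$
R_n(\Psi)=\inf_{\hat G}\ \sup_{\psi\in\Psi}\ \sup_{F\in\mathcal F(\psi)}\ \mathbb E_F\bigl|\psi(\hat G)-\psi(0)\bigr|. \tag{1}
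$$

When $\Psi$ has one element, this is the minimax error of a tailored metamodel.

We put $\rho_\kappa=n^{-r/(2r+\kappa)}$, so that $\rho_0=n^{-1/2}$. The constants $c,C>0$, and those hidden in $\asymp$, may depend on $p,r,L,\mathcal X,\pi$ and on any finitely many fixed estimands. They do not depend on $n$ or $F$.

## 4. Rate-optimal generative metamodels

This section gives three constructions. The first averages quantile functions, the second averages distribution functions, and the third reconciles the two. We split the sample into halves, with empirical averages $P_n'$ and $P_n''$.

### 4.1. Anchored quantile regression

Let $w(x)=\mathbf 1\{x\in\mathbb B\}/(\operatorname{vol}(\mathbb B)\,\pi(x))$. Let $\Theta$ be the set of affine functions $\ell$ with $0\le\ell\le1$ on $\mathbb B$. For affine $\ell$, put $\|\ell\|=\sup_{\mathbb B}|\ell|=|\ell(0)|+|\nabla\ell|$. For $\tau\in[0,1]$, let $\hat\ell_\tau$ minimize

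$$
\hat M_\tau(\ell)=P_n'\bigl[w(X)(\ell(X)-Y)_+\bigr]-\tau\,\ell(0) \tag{2}
$$

over $\Theta$, with ties broken by the Euclidean norm of the coefficients. Up to a constant, (2) is the weighted pinball loss with its linear term replaced by its known expectation. The *anchored generator* $\hat G^A$ is the law of $\hat\ell_U(0)$, where $U$ is uniform on $(0,1)$.

### 4.2. Slice averaging

Let $N\subset\mathbb R^p$ be a subspace of dimension $\kappa$. Write $x=u+z$ with $u\in N$ and $z\in N^\perp$. Let $\nu_N$ be the uniform density on the slice $\{z\in N^\perp:|z|\le1/2\}$, and define

$$
\bar F_N(y)=\int F(y\mid z)\,\nu_N(z)\,dz .
$$

This mixture preserves every linear expectation, by symmetry. It also preserves a linear quantile whose gradient lies in $N$, because that quantile is constant on the slice. Estimating it requires smoothing in only $\kappa$ directions.

Let $K$ be a bounded radial kernel on $\mathbb R^\kappa$, supported in $\{|u|\le1/2\}$, with integral one and vanishing moments of orders $1,\dots,r$. A suitable linear combination of uniform densities on concentric balls has these properties. For $r=1$ we take a single uniform density. For a bandwidth $h\le1$, set

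$$
W_N(x)=\frac{h^{-\kappa}K(u/h)\,\nu_N(z)}{\pi(x)},\qquad \hat F_N(y)=P_n''\bigl[W_N(X)\mathbf 1\{Y\le y\}\bigr].
$$

A factor defined on a zero-dimensional space is read as one. In particular, $\bar F_{\mathbb R^p}=F(\cdot\mid0)$. The *slice generator* is

$$
\hat G_N(y)=\min\Bigl\{1,\ \sup_{t\le y}\hat F_N(t)_+\Bigr\}\quad(0\le y<1),\qquad \hat G_N(1)=1 .
$$

Unless stated otherwise, $h=n^{-1/(2r+\kappa)}$.

### 4.3. Reconciling quantiles and survival probabilities

Different quantile levels may need different slices. The following algorithm combines them without smoothing in more than one direction at a time.

**Algorithm 1 (Reconciled generator).**

1. Set $m=\lceil1/\rho_1\rceil$ and $\tau_j=j/m$ for $j=1,\dots,m$.
2. Compute $\hat\ell_{\tau_j}$ from (2). Let $N_j$ be a one-dimensional subspace containing $\nabla\hat\ell_{\tau_j}$.
3. Form the anchored, slice and pooled estimates
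$$
q_j^A=\hat\ell_{\tau_j}(0),\qquad q_j^S=\hat G_{N_j}^{-1}(\tau_j),\qquad q_j^P=\hat G_{\{0\}}^{-1}(\tau_j).
$$
4. Set $\underline q_j=\max_{i\le j}\min(q_i^A,q_i^S)$ and $\overline q_j=\min_{i\ge j}\max(q_i^A,q_i^S)$.
5. Set $\tilde q_j=\operatorname{median}(\underline q_j,\,q_j^P,\,\overline q_j)$. Output the distribution $\hat G^R$ that gives mass $1/m$ to each $\tilde q_j$.

## 5. Theoretical analysis

Assumption 1 is in force throughout. Lemmas 1–3 bound the errors of the three generators. Lemmas 4 and 5 construct laws that no generator can serve accurately. The theorems combine these results.

**Lemma 1 (Anchored Regression Error).** The map $\tau\mapsto\hat\ell_\tau(0)$ is nondecreasing. There is a random variable $\Delta$ with $\mathbb E\Delta\le Cn^{-1/2}$ such that:

(i) If $q_\tau$ is linear, then $\|\hat\ell_\sigma-q_\tau\|\le C(\Delta+|\sigma-\tau|)$ for all $\sigma\in[0,1]$. The constant does not depend on $\tau$.

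(ii) If $\mu$ is linear, then $|\mu(\hat G^A)-\mu(0)|\le\Delta$.

**Lemma 2 (Slice Error).** Let $N$ have dimension $\kappa$ and depend only on the first half of the sample. Put $D_N=\|\hat G_N-\bar F_N\|_\infty$. Then $\mathbb ED_N^4\le C\rho_\kappa^4$, and:

(i) If $e_g\in\mathcal E$ is linear, then $|e_g(\hat G_N)-e_g(0)|\le D_N$.

(ii) If $q_\tau$ is linear, then for all $\sigma\in(0,1]$,
$$
|\hat G_N^{-1}(\sigma)-q_\tau(0)|\le2D_N+2|\sigma-\tau|+\operatorname{dist}(\nabla q_\tau,N).
$$

**Lemma 3 (Reconciliation Error).** Uniformly over $\psi\in\mathcal Q\cup\mathcal S$ and $F\in\mathcal F(\psi)$,
$$
\mathbb E_F|\psi(\hat G^R)-\psi(0)|\le C\rho_1 .
$$

For two laws $F_0,F_1$, let $\mathbb P_0,\mathbb P_1$ be the laws of the data. We say that $\psi_1,\dots,\psi_\kappa$ are in *$(\varepsilon,\gamma)$-conflict* with $\psi_0$ if there are $F_0,F_1\in\mathcal F$ with the following properties:

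- $\psi_1,\dots,\psi_\kappa$ are linear under $F_0$, and $\psi_0$ is linear under $F_1$.
- The total variation distance satisfies $\operatorname{TV}(\mathbb P_0,\mathbb P_1)\le\gamma$.
- For every distribution $G$, some $\psi_j(G)$, $0\le j\le\kappa$, differs from its target by at least $\varepsilon$. The target is $\psi_j(0)$, evaluated under $F_0$ for $j\ge1$ and under $F_1$ for $j=0$.

**Lemma 4 (Quantiles Against One Expectation).** Fix $1\le\kappa\le p$, distinct levels $\tau_1,\dots,\tau_\kappa\in(0,1)$, and $\gamma\in(0,1)$. There is $c>0$ such that, for all large $n$, the quantiles $q_{\tau_1},\dots,q_{\tau_\kappa}$ are in $(c\rho_\kappa,\gamma)$-conflict with
$$
\psi_0=\frac1\kappa\sum_{j=1}^\kappa s_{\tau_j}\in\mathcal E .
$$

The thresholds equal the levels because both laws are close to uniform. Each threshold is therefore close to the corresponding conditional quantile. Liang and Zhang (2026) use this configuration in their experiments, with $\tau=0.8$.

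The mean needs a different construction. We interleave linear quantiles and linear survival probabilities so that together they determine the entire distribution at $x^*$. Away from $x^*$ the two sets of constraints slide out of alignment, which leaves room to change the mean.

**Lemma 5 (Quantiles and Survival Probabilities Against the Mean).** There is $c>0$ such that, for all large $n$, some $F_0,F_1\in\mathcal F$ satisfy $\operatorname{TV}(\mathbb P_0,\mathbb P_1)\le1/2$ and:

(i) $F_0(y\mid0)=y$, and for every $t\in(0,1)$ at least one of $q_t$ and $s_t$ is linear under $F_0$.

(ii) The mean is linear under $F_1$, with $\mu(0)=1/2-c\rho_p$.

**Theorem 1 (Means, Quantiles and Survival Probabilities).** Under Assumption 1, as $n\to\infty$:

(a) $R_n(\Psi)\asymp n^{-1/2}$ when $\Psi$ is any of $\mathcal M$, $\mathcal Q$, $\mathcal S$, $\mathcal M\cup\mathcal Q$, $\mathcal M\cup\mathcal S$ and $\mathcal E$.

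(b) $R_n(\mathcal Q\cup\mathcal S)\asymp n^{-r/(2r+1)}$. The same holds for the pair $\{q_\tau,s_\tau\}$, for any fixed $\tau\in(0,1)$.

(c) $R_n(\mathcal M\cup\mathcal Q\cup\mathcal S)\asymp n^{-r/(2r+p)}$.

The generator $\hat G_{\mathbb R^p}$ attains (c) without using linearity. Hence (c) remains exact if "linear" is replaced by any basis model that contains the affine functions.

**Theorem 2 (One Dimension per Quantile Level).** Under Assumption 1, for any fixed distinct levels $\tau_1,\dots,\tau_k\in(0,1)$,
$$
R_n\bigl(\mathcal E\cup\{q_{\tau_1},\dots,q_{\tau_k}\}\bigr)\asymp n^{-r/(2r+\min(k,p))}.
$$

A polynomial loss also occurs for estimands defined by smooth estimating equations.

**Assumption 2.** For $j=1,\dots,k$, the function $V_j(y,\theta)$ is infinitely differentiable on $[0,1]^2$, with $\partial_\theta V_j>0$ and $V_j(y,0)\le0\le V_j(y,1)$. The estimand $\psi_j(G)$ is the root of $\int V_j(y,\theta)\,dG(y)=0$, and $\theta_j$ is its value at the uniform law. The $2k+1$ functions $1$, $V_j(\cdot,\theta_j)$ and $\partial_\theta V_j(\cdot,\theta_j)$ are linearly independent.

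For example, $V_1=\theta g_2(y)-g_1(y)$ gives the ratio $\mathbb Eg_1(Y)/\mathbb Eg_2(Y)$. It satisfies the assumption with $k=1$ if $0\le g_1\le g_2$ are smooth, $g_2>0$, and $1,g_1,g_2$ are linearly independent. The independence condition fails for an ordinary expectation.

**Theorem 3 (Smooth Nonlinear Estimands).** Under Assumptions 1 and 2,
$$
R_n\bigl(\mathcal E\cup\{\psi_1,\dots,\psi_k\}\bigr)\asymp n^{-(r+1)/(2r+2+\min(k,p))}.
$$

We now return to uncertainty quantification. Let $\hat G^{(1)},\dots,\hat G^{(B)}$ be any ensemble of distributions on $\mathbb R$, constructed without knowing the query. The *percentile interval* for $\psi$ runs from the empirical $\alpha/2$-quantile to the empirical $(1-\alpha/2)$-quantile of the values $\psi(\hat G^{(b)})$. Algorithm 1 of Liang and Zhang (2026) has this form, with $\hat G^{(b)}$ the empirical law of the draws from the $b$th retrained generator.

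**Corollary 1 (Width of Bootstrap Intervals).** Under Assumption 1, let $1\le\kappa\le p$ and $(\kappa+1)\alpha<1$. Suppose that, for each of the $\kappa+1$ estimands $\psi$ in Lemma 4, the percentile interval has coverage at least $1-\alpha-o(1)$ uniformly over $\mathcal F(\psi)$. Then, for all large $n$, its expected width is at least $c\,n^{-r/(2r+\kappa)}$ for one of these estimands and some $F\in\mathcal F(\psi)$.

With $\kappa=1$, the corollary concerns one quantile and one survival probability at any level $1-\alpha>1/2$. The bound holds for every $B$.

## 6. Conclusion and discussion

The ability to choose the estimand late has a statistical cost, and the cost depends on which kinds of estimands must be served together. Under Assumption 1, a generator that serves means, quantiles and survival probabilities cannot turn linearity of the queried estimand into a faster minimax rate. Theorem 1(a) also suggests a remedy. Keeping two generators, $\hat G^A$ for quantiles and $\hat G_{\{0\}}$ for expectations, restores the root-$n$ rate for all of these queries. Their answers need not come from a common distribution.

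The results have the following limits.

- They are worst-case statements at a given covariate. They do not contradict the root-$n$ guarantees for QRGMM when all quantiles are linear. We report no numerical experiments.
- The lower bound in Theorem 1(c) uses both expected absolute error and the restriction of generated values to $[0,1]$. For fixed-level intervals we claim only Corollary 1.
- Our generators use $r$ and $\pi$, and they are computed after $x^*$ is revealed. They need no new simulation runs, but we have not optimized their online cost.

Adaptation to unknown smoothness and sequential simulation designs are natural next problems.

## Appendix A. Auxiliary facts

**(A1)** If $e_g\in\mathcal E$, then $|e_g(G)-e_g(H)|\le\|G-H\|_\infty$ for distributions $G,H$ on $[0,1]$. To see this, take the Jordan decomposition of $g$ and integrate over the superlevel sets of each monotone part. These sets are intervals ending at $1$.

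**(A2)** Consider a uniformly bounded, measurable class of functions whose $L^2(Q)$ covering numbers are at most $(C/\varepsilon)^C$ for all probability measures $Q$ and all $\varepsilon<1$. Then $\mathbb E\sup_f|(P_n-P)f|\le C'n^{-1/2}$ (van der Vaart and Wellner, 1996, Theorem 2.14.1). The covering condition holds for a fixed bounded function times indicators of halfspaces (their Section 2.6). It also holds for classes that are uniformly Lipschitz in a bounded finite-dimensional parameter.

**(A3)** Let $\zeta$ be smooth with compact support, and let $\Phi$ be real and smooth with $|\Phi''|\ge\lambda>0$. Van der Corput's lemma gives $|\int\zeta e^{i\Phi}|\le C\lambda^{-1/2}\int|\zeta'|$ (Stein, 1993, Chapter VIII, §1.2).

**(A4)** Suppose $F(y\mid x)-y$ is smooth, vanishes at $y=0$ and $y=1$, and has all derivatives of order at most $r$ bounded by $1/2$. Then $F\in\mathcal F$.

Suppose next that the conditional densities of $F_0,F_1\in\mathcal F$ differ by at most $C\delta$, and only for $x$ in a set of volume at most $Ch^\kappa$. Both densities are at least $1/2$, so the $\chi^2$-divergence of one run is at most $C\delta^2h^\kappa$. This bounds the Kullback–Leibler divergence. Additivity and Pinsker's inequality give
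$$
\operatorname{TV}(\mathbb P_0,\mathbb P_1)\le C(n\delta^2h^\kappa)^{1/2}.
$$

**(A5)** If $\Psi$ contains $\kappa+1$ estimands in $(\varepsilon,\gamma)$-conflict, then
$$
R_n(\Psi)\ge\frac{\varepsilon(1-\gamma)}{\kappa+1}.
$$
Indeed, take a generator with worst-case error $R$, and let $A$ be the event that it misses the target of $\psi_0$ by at least $\varepsilon$. Markov's inequality gives $\mathbb P_1(A)\le R/\varepsilon$ and $\mathbb P_0(A^c)\le\kappa R/\varepsilon$. These two probabilities sum to at least $1-\gamma$.

## Appendix B. Proofs

### Proof of Lemma 1

*Step 1: Monotonicity.* The function $\Lambda(\tau)=-\min_\Theta\hat M_\tau$ is a maximum of affine functions of $\tau$ with slopes in $[0,1]$. It is therefore convex and Lipschitz, and $\hat\ell_\tau(0)$ is a subgradient at $\tau$. Hence $\hat\ell_\tau(0)$ is nondecreasing. Since $\Lambda(0)=0$,
$$
\mu(\hat G^A)=\int_0^1\hat\ell_\tau(0)\,d\tau=-\min_\Theta\hat M_1. \tag{3}
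$$

*Step 2: Sampling error.* Define
$$
\Delta=\sup\bigl|(P_n'-P)[w(X)v(X)\mathbf 1\{Y\le\ell(X)\}]\bigr|,
$$
where the supremum is over $\ell\in\Theta$ and affine $v$ with $\|v\|\le1$. Expanding $v$ in $1,x_1,\dots,x_p$ and applying (A2) gives $\mathbb E\Delta\le Cn^{-1/2}$.

Let $M_\sigma=\mathbb E\hat M_\sigma$. The identity
$$
(\ell-y)_+-(\ell'-y)_+=\int_0^1(\ell-\ell')\,\mathbf 1\{y\le\ell'+t(\ell-\ell')\}\,dt
$$
and convexity of $\Theta$ show that $\hat M_\sigma-M_\sigma$ is $\Delta$-Lipschitz on $\Theta$. It vanishes at $\ell=0$, so it is also bounded by $\Delta$.

*Step 3: Quantiles.* Write $\operatorname{avg}$ for the average over $\mathbb B$. Since $\ell(0)=\operatorname{avg}\ell$,
$$
M_\sigma(\ell)=\operatorname{avg}\int_0^{\ell(x)}\{F(t\mid x)-\sigma\}\,dt. \tag{4}
$$
If $q_\tau$ is linear, it lies in $\Theta$. The density lower bound gives
$$
M_\tau(\ell)-M_\tau(q_\tau)\ge\tfrac14\operatorname{avg}(\ell-q_\tau)^2\ge c\|\ell-q_\tau\|^2 .
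$$
Therefore
$$
0\ge\hat M_\sigma(\hat\ell_\sigma)-\hat M_\sigma(q_\tau)\ge c\|\hat\ell_\sigma-q_\tau\|^2-(\Delta+|\sigma-\tau|)\|\hat\ell_\sigma-q_\tau\|,
$$
which proves (i).

*Step 4: The mean.* By (4), $M_1$ is minimized at $\ell\equiv1$, with value $-\operatorname{avg}\mu(x)$. This equals $-\mu(0)$ when $\mu$ is linear. Step 2 and (3) give (ii). ∎

### Proof of Lemma 2

We condition on the first half of the sample, so $N$ is fixed.

*Step 1: Sampling error.* Suppose $nh^\kappa\ge1$. Symmetrize with independent random signs and order the observations by $Y_i$. The supremum over $y$ is then a maximum of partial sums of a martingale. Doob's $L^4$ inequality gives
$$
\mathbb E\|\hat F_N-\mathbb E\hat F_N\|_\infty^4\le\frac C{n^4}\,\mathbb E\Bigl(\sum_iW_N(X_i)^2\Bigr)^2\le\frac{C(nh^{-3\kappa}+n^2h^{-2\kappa})}{n^4}\le\frac C{(nh^\kappa)^2}. \tag{5}
$$

*Step 2: Bias and monotonization.* Expand $F(y\mid u+z)$ in $u$ to order $r-1$. The moment conditions on $K$ give $\|\mathbb E\hat F_N-\bar F_N\|_\infty\le Ch^r$. Running maxima and clipping do not increase the uniform distance to a distribution function. Thus, for every distribution function $H$ on $[0,1]$,
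$$
\|\hat G_N-H\|_\infty\le\|\hat F_N-H\|_\infty. \tag{6}
$$
Taking $H=\bar F_N$ and $h=n^{-1/(2r+\kappa)}$ proves the moment bound.

*Step 3: Linear estimands.* If $e_g$ is linear, symmetry of the slice gives $e_g(\bar F_N)=e_g(0)$. Part (i) follows from (A1).

If $q_\tau$ is linear, put $d=\operatorname{dist}(\nabla q_\tau,N)$. On the slice, $|q_\tau(z)-q_\tau(0)|\le d$. Hence
$$
\bar F_N(q_\tau(0)-d)\le\tau\le\bar F_N(q_\tau(0)+d),
$$
and so $|\bar F_N^{-1}(\tau)-q_\tau(0)|\le d$. At $y=\hat G_N^{-1}(\sigma)$ we have $\hat G_N(y-)\le\sigma\le\hat G_N(y)$. By continuity, $|\bar F_N(y)-\sigma|\le D_N$. Since $\bar F_N'\ge1/2$, part (ii) follows. ∎

### Proof of Lemma 3

*Step 1: Order relations.* The sequences $\underline q_j$, $q_j^P$ and $\overline q_j$ are nondecreasing, and hence so is $\tilde q_j$. By Lemma 1, $q_j^A$ is nondecreasing too. Therefore
$$
\min(q_j^A,q_j^S)\le\underline q_j\le q_j^A\le\overline q_j\le\max(q_j^A,q_j^S).
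$$
It follows that $\tilde q_j$ lies between $q_j^A$ and $q_j^S$. Write $D_j=D_{N_j}$ and $D_0=D_{\{0\}}$.

*Step 2: A linear quantile.* Let $q_\tau$ be linear and $j=\lceil m\tau\rceil$. Then $q_\tau(\hat G^R)=\tilde q_j$ and $|\tau_j-\tau|\le\rho_1$. By Lemma 1(i), both $|q_j^A-q_\tau(0)|$ and $\operatorname{dist}(\nabla q_\tau,N_j)$ are at most $C(\Delta+\rho_1)$. Lemma 2(ii) and Step 1 give
$$
|\tilde q_j-q_\tau(0)|\le C(\Delta+\rho_1+D_j).
$$
The right side has expectation at most $C\rho_1$.

*Step 3: A linear survival probability.* Let $s_y$ be linear and put $t=F(y\mid0)$. Lemma 2(i) gives $|\hat G_{N_i}(y)-t|\le D_i$ for every $i$, and $|\hat G_{\{0\}}(y)-t|\le D_0$. Define
$$
Z=\max\Bigl\{D_0,\ \max_{1\le i\le m}|\tau_i-t|\,\mathbf 1\{D_i\ge|\tau_i-t|\}\Bigr\}.
$$
Whenever $|\tau_i-t|>Z$, both $D_i$ and $D_0$ are smaller than $|\tau_i-t|$. This has two consequences.

- If $\tau_j<t-Z$, then $q_i^S\le y$ for all $i\le j$, and $q_j^P\le y$. Hence $\underline q_j\le y$ and $\tilde q_j\le y$.
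- If $\tau_j>t+Z$, then $q_i^S>y$ for all $i\ge j$, and $q_j^P>y$. Hence $\overline q_j>y$ and $\tilde q_j>y$.

Counting indices gives $|\hat G^R(y)-t|\le Z+1/m$. Finally, Markov's inequality gives
$$
\mathbb EZ\le\mathbb ED_0+\rho_1+\sum_{i:\,|\tau_i-t|>\rho_1}\frac{\mathbb ED_i^4}{|\tau_i-t|^3}\le C\rho_1,
$$
because $\mathbb ED_i^4\le C\rho_1^4$ and the grid spacing is at least $\rho_1/2$. ∎

### Proof of Lemma 4

*Step 1: Construction.* Choose $a>0$ so that the intervals $[\tau_j-2a,\tau_j+2a]$ are disjoint and lie in $(0,1)$. Let $\varphi_j\ge0$ be smooth, supported in the $j$th interval, and equal to one on $[\tau_j-a,\tau_j+a]$. Let $\chi:\mathbb R^\kappa\to[0,1]$ be smooth, equal to one on $[-1,1]^\kappa$, and zero outside $[-2,2]^\kappa$.

For small constants $\epsilon,c_0>0$, put
$$
h=n^{-1/(2r+\kappa)},\qquad \delta=c_0h^r=c_0\rho_\kappa,\qquad u_j=\epsilon x_j+\frac\delta{2\kappa}\quad(j\le\kappa).
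$$
For $t\in\mathbb R$ and $u\in\mathbb R^\kappa$, define
$$
J_j(t,u)=(1-\chi(u))\,\frac{(u_j-t)\,u_j}{t^2+|u|^2},
$$
with value zero where $\chi(u)=1$. The two laws are
$$
\begin{aligned}
F_0(y\mid x)&=y+\sum_{j=1}^\kappa\varphi_j(y)\Bigl[-u_j+\delta\,J_j\Bigl(\frac{y-\tau_j}h,\frac uh\Bigr)\Bigr],\\
F_1(y\mid x)&=F_0(y\mid x)+\delta\,\chi(u/h)\,\varphi_1(y).
\end{aligned}
$$

*Step 2: Regularity and closeness.* The fraction in $J_j$ is homogeneous of degree zero and smooth away from the origin. It is used only where $|u|\ge1$. Thus $J_j$ has bounded derivatives of every order. The derivatives of $F_0-y$ and $F_1-y$ up to order $r$ are consequently at most $C(\epsilon+\delta h^{-r})=C(\epsilon+c_0)$.

Choose $\epsilon$ small and then $c_0$ small. Then $|u_j|\le a$ on $\mathcal X$, and both laws lie in $\mathcal F$ by (A4). Their densities differ by at most $C\delta$, and only where $\max_j|u_j|\le2h$. So $\operatorname{TV}(\mathbb P_0,\mathbb P_1)\le Cc_0\le\gamma$.

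*Step 3: Linearity.* Since $J_j(u_j,u)=0$ for all $u$, we have $F_0(\tau_j+u_j\mid x)=\tau_j$. Under $F_0$, therefore, $q_{\tau_j}(x)=\tau_j+u_j$ is linear. Its target is $\tau_j+\delta/(2\kappa)$.

Since $\sum_jJ_j(0,u)=1-\chi(u)$,
$$
\sum_jF_1(\tau_j\mid x)=\sum_j\tau_j-\sum_ju_j+\delta .
$$
Thus $\psi_0$ is linear under $F_1$. Its target is $1-\bar\tau-\delta/(2\kappa)$, where $\bar\tau=\kappa^{-1}\sum_j\tau_j$.

*Step 4: Conflict.* Let $G$ be any distribution on $\mathbb R$ that misses each quantile target by less than $\delta/(2\kappa)$. Then $G^{-1}(\tau_j)>\tau_j$, so $G(\tau_j)<\tau_j$ for every $j$. Hence $\psi_0(G)>1-\bar\tau$, which misses the remaining target by more than $\delta/(2\kappa)$. ∎

### Proof of Lemma 5

Fix distinct points $\tau_1,\dots,\tau_p\in(0,1)$. Take $a$, $\varphi_j$ and $\chi$ as in the preceding proof, with $\kappa=p$. Put $h=n^{-1/(2r+p)}$, $\delta=c_0h^r$ and $u=\epsilon x$. We take $\epsilon$ small enough that $|u_j|\le a/2$ on $\mathcal X$.

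*Step 1: Disjoint patterns that overlap after a shift.* Let $b\ge0$ be a nonzero smooth function of period one that vanishes on $[1/2,1]$. Let $\zeta\ge0$ be a nonzero smooth function supported in $[-a/2,a/2]$. Define
$$
\xi(t)=\zeta(t)\,b(t^2/h),\qquad \eta(t)=b(t^2/h+1/2),\qquad \Gamma(s)=\int\xi(t)\,\eta(t-s)\,dt .
$$
Then $\xi\eta\equiv0$ and $\Gamma\ge0$. On bounded sets, the $i$th derivatives of all three functions are $O(h^{-i})$.

We claim that there are constants $c_1,C_1>0$ such that, for all small $h$,
$$
\Gamma(s)\ge c_1\qquad\text{whenever }|s|\ge C_1h. \tag{7}
$$
The Fourier coefficients $\hat b_k$ of $b$ are absolutely summable, and
$$
\Gamma(s)=\sum_{k,l\in\mathbb Z}(-1)^l\,\hat b_k\hat b_l\int\zeta(t)\exp\Bigl(\frac{2\pi i}h\bigl[kt^2+l(t-s)^2\bigr]\Bigr)dt .
$$
If $k+l\ne0$, the phase has second derivative at least $4\pi/h$ in absolute value. By (A3), the integral is at most $C\sqrt h$ in modulus. If $k=-l\ne0$, the phase is linear with slope $-4\pi ls/h$. Integration by parts bounds the integral by $Ch/|s|$. Both bounds are uniform in $k$ and $l$. Hence
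$$
\Bigl|\Gamma(s)-\hat b_0^2\int\zeta\Bigr|\le C\bigl(\sqrt h+h/|s|\bigr).
$$
Since $\hat b_0>0$, this proves (7).

*Step 2: Construction.* Let $\chi_h(u)=\chi(u/(C_1h))$ and
$$
A(u)=\frac{1-\chi_h(u)}{\sum_{j=1}^p\Gamma(u_j)},
$$
with $A=0$ on the cube $\max_j|u_j|\le C_1h$. By (7), the denominator is at least $c_1$ on the boundary of this cube and outside it. Thus $A$ is smooth, and its derivatives of order $i$ are $O(h^{-i})$ on bounded sets. With $\omega=\varphi_1/\int\varphi_1$, define
$$
\begin{aligned}
F_0(y\mid x)&=y-\sum_j\varphi_j(y)u_j+\delta A(u)\sum_j\xi(y-\tau_j)\,\eta(y-\tau_j-u_j),\\
F_1(y\mid x)&=F_0(y\mid x)+\delta\,\chi_h(u)\,\omega(y).
\end{aligned}
$$
The derivatives of $F_0-y$ and $F_1-y$ up to order $r$ are at most $C(\epsilon+c_0)$. The densities differ by at most $C\delta$, on a set of covariates of volume at most $Ch^p$. Choose $\epsilon$ small and then $c_0$ small. By (A4), both laws lie in $\mathcal F$ and $\operatorname{TV}(\mathbb P_0,\mathbb P_1)\le1/2$.

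*Step 3: Proof of (i).* Since $A(0)=0$, we have $F_0(y\mid0)=y$. Fix $t\in(0,1)$. If $\xi(t-\tau_j)=0$ for every $j$, then $F_0(t\mid x)=t-\sum_j\varphi_j(t)u_j$, so $s_t$ is linear.

Otherwise $\xi(t-\tau_j)\ne0$ for some $j$. Then $|t-\tau_j|\le a/2$ and $\eta(t-\tau_j)=0$. The point $y=t+u_j$ lies in $[\tau_j-a,\tau_j+a]$. There $\varphi_j=1$, and all terms with another index vanish. The $j$th oscillating term contains the factor $\eta(t-\tau_j)=0$. Hence $F_0(t+u_j\mid x)=t$, and $q_t(x)=t+u_j$ is linear.

*Step 4: Proof of (ii).* The oscillating terms integrate over $y$ to
$$
\delta A(u)\sum_j\Gamma(u_j)=\delta(1-\chi_h(u)).
$$
The additional term in $F_1$ integrates to $\delta\chi_h(u)$. Under $F_1$, therefore,
$$
\mu(x)=1-\int_0^1F_1(y\mid x)\,dy=\frac12+\sum_ju_j\int\varphi_j-\delta .
$$
This is linear, and $\delta=c_0\rho_p$. ∎

### Proof of Theorem 1

*Step 1: Upper bounds.* We have $q_\tau(\hat G^A)=\lim_{\sigma\uparrow\tau}\hat\ell_\sigma(0)$. By Lemma 1, $\hat G^A$ therefore has error at most $Cn^{-1/2}$ on $\mathcal M\cup\mathcal Q$. By Lemma 2(i), $\hat G_{\{0\}}$ has the same error bound on $\mathcal E$. Lemma 3 gives the upper bounds in (b). Lemma 2 with $N=\mathbb R^p$ gives the upper bound in (c).

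*Step 2: Lower bounds in (a) and (b).* Take $F_0=y$ and $F_1=y+c_0n^{-1/2}\varphi(y)$, where $\varphi\ge0$ is smooth, supported in $(0,1)$, and equal to one near $1/2$. Neither law depends on $x$, so every estimand is linear under both. Each of $\mu$, $q_{1/2}$ and $s_{1/2}$ differs between them by at least $cn^{-1/2}$. For small $c_0$, (A4) gives $\operatorname{TV}\le1/2$. Any estimator $T$ and any numbers $a_0,a_1$ satisfy
$$
\mathbb E_0|T-a_0|+\mathbb E_1|T-a_1|\ge|a_0-a_1|\,\bigl(1-\operatorname{TV}(\mathbb P_0,\mathbb P_1)\bigr). \tag{8}
$$
This proves the lower bounds in (a). Those in (b) follow from Lemma 4 with $\kappa=1$ and (A5).

*Step 3: An area inequality.* Every distribution $G$ on $[0,1]$ satisfies
$$
\int_0^1|G(y)-y|\,dy\le2\int_0^1\min\bigl\{|G(t)-t|,\ |G^{-1}(t)-t|\bigr\}\,dt. \tag{9}
$$
To prove this, fill in the jumps of the graph of $G$ to obtain a monotone curve from $(0,0)$ to $(1,1)$. For each $t\in[0,1]$, the curve contains exactly one point of the form $(t-d(t),\,t+d(t))$. The map $(t,d)\mapsto(t-d,t+d)$ has Jacobian 2. So the area between the curve and the diagonal, which is the left side of (9), equals $2\int_0^1|d(t)|\,dt$.

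If $d(t)>0$, monotonicity gives $G(t)\ge t+d(t)$ and $G^{-1}(t)\le t-d(t)$. If $d(t)<0$, both inequalities are reversed. In either case $|d(t)|$ is at most the minimum in (9).

*Step 4: Lower bound in (c).* Let $\hat G$ have worst-case error $R$ over $\mathcal M\cup\mathcal Q\cup\mathcal S$. Take $F_0,F_1$ from Lemma 5. By part (i) of that lemma, for every $t\in(0,1)$,
$$
\mathbb E_0\min\bigl\{|\hat G(t)-t|,\ |\hat G^{-1}(t)-t|\bigr\}\le R .
$$
The left side of (9) bounds $|\mu(G)-1/2|$. Fubini's theorem therefore gives $\mathbb E_0|\mu(\hat G)-1/2|\le2R$. Part (ii) gives $\mathbb E_1|\mu(\hat G)-(1/2-c\rho_p)|\le R$. By (8), $3R\ge c\rho_p/2$. ∎

### Proof of Theorem 2

Let $\kappa=\min(k,p)$. The lower bound follows from Lemma 4, applied to $\kappa$ of the levels, and (A5).

For the upper bound, let $N$ be a $\kappa$-dimensional subspace containing $\nabla\hat\ell_{\tau_1},\dots,\nabla\hat\ell_{\tau_k}$. If $q_{\tau_j}$ is linear, Lemma 1(i) gives $\operatorname{dist}(\nabla q_{\tau_j},N)\le C\Delta$. By Lemma 2, the error of $\hat G_N$ is at most $2D_N+C\Delta$ for every linear estimand in the family. Its expectation is at most $C\rho_\kappa$. ∎

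### Proof of Theorem 3

Let $\kappa=\min(k,p)$ and $h=n^{-1/(2r+2+\kappa)}$. The claimed rate is $h^{r+1}=(nh^\kappa)^{-1/2}$.

*Step 1: Pilot estimates.* Let $\hat\ell_j$ minimize
$$
P_n'\Bigl[w(X)\int_0^{\ell(X)}V_j(Y,\theta)\,d\theta\Bigr]
$$
over $\Theta$. Suppose $\psi_j$ is linear, so that $\psi_j\in\Theta$. By compactness $\partial_\theta V_j\ge c$. The population criterion at $\ell$ thus exceeds its value at $\psi_j$ by at least $c\|\ell-\psi_j\|^2$. As in Lemma 1, the centered criterion is Lipschitz with constant
$$
\sup_{\ell\in\Theta,\ \|v\|\le1}\bigl|(P_n'-P)[w(X)v(X)V_j(Y,\ell(X))]\bigr| .
$$
By (A2), this has expectation at most $Cn^{-1/2}$. Comparing the criterion at $\hat\ell_j$ and at $\psi_j$ gives $\mathbb E\|\hat\ell_j-\psi_j\|\le Cn^{-1/2}$.

*Step 2: Upper bound.* Let $N$ be a $\kappa$-dimensional subspace containing every $\nabla\hat\ell_j$, and use $\hat G_N$ with the present bandwidth. Let $H$ be the conditional expectation of $\hat F_N$ given the first half of the sample.

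For large $n$, $H$ is a distribution function. For $r=1$ this holds because $K\ge0$. For $r\ge2$ it holds because $\partial_yF$ is Lipschitz in $x$, which gives $H'\ge1/2-Ch$. By (5) and (6), $\mathbb E\|\hat G_N-H\|_\infty\le Ch^{r+1}$. By symmetry, $e_g(H)=e_g(0)$ for every linear $e_g$. Together with (A1), this handles $\mathcal E$.

Now suppose $\psi_j(x)=\theta+\beta^\top x$, where necessarily $|\beta|\le1$. The estimating equation gives
$$
\int V_j(y,\theta)\,dF(y\mid x)=-(\beta^\top x)\,Z(x),
$$
where
$$
Z(x)=\int\!\!\int_0^1\partial_\theta V_j(y,\theta+s\beta^\top x)\,ds\,dF(y\mid x).
$$
Integration by parts in $y$ shows that $Z$ has uniformly bounded derivatives up to order $r$ on $\mathbb B$.

Integrate the first identity against $h^{-\kappa}K(u/h)\nu_N(z)$, and split $\beta^\top x=\beta^\top u+\beta^\top z$. The second part contributes at most $C\operatorname{dist}(\beta,N)$. In the first part, expand $Z(u+z)$ in $u$ to order $r-1$. The resulting monomials have degrees $1,\dots,r$ and integrate to zero. The remainder is $O(h^{r+1})$. Using (A1) and $\partial_\theta V_j\ge c$, we obtain
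$$
|\psi_j(\hat G_N)-\theta|\le C\Bigl|\int V_j(y,\theta)\,d\hat G_N\Bigr|\le C\bigl(\|\hat G_N-H\|_\infty+h^{r+1}+\|\hat\ell_j-\psi_j\|\bigr).
$$
Taking expectations proves the upper bound.

*Step 3: A family of densities.* For the lower bound we use $\psi_1,\dots,\psi_\kappa$. Each $\theta_j$ lies in $(0,1)$, since otherwise the sign condition would force $V_j(\cdot,\theta_j)\equiv0$. Put $u=\epsilon(x_1,\dots,x_\kappa)$ and
$$
T_j(y,u)=\int_0^1\partial_\theta V_j(y,\theta_j+su_j)\,ds .
$$
Then $V_j(y,\theta_j+u_j)=V_j(y,\theta_j)+u_jT_j(y,u)$.

Let $\Phi(y,u)\in\mathbb R^{2\kappa+1}$ list the functions $1$, $V_j(y,\theta_j+u_j)$ and $T_j(y,u)$ in three blocks. Put
$$
m(u)=\int_0^1\Phi\,dy,\qquad \Sigma(u)=\int_0^1\Phi\Phi^\top dy .
$$
Then $m(0)=(1,0,d)$ for some $d\in\mathbb R^\kappa$. By Assumption 2, $\Sigma(u)$ has a smooth inverse near $u=0$.

Let $g=\sum_{j\le\kappa}V_j(\cdot,\theta_j)$, which is nonzero and integrates to zero. Let $\delta=c_0h^{r+1}$ and
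$$
v(u)=\delta\,(1-\chi(u/h))\,\frac u{|u|^2},
$$
with $\chi$ as in Lemma 4. Define
$$
\begin{aligned}
f_0(y\mid x)&=1+\Phi(y,u)^\top\Sigma(u)^{-1}\bigl[m(0)-m(u)-(0,0,v(u))\bigr],\\
f_1(y\mid x)&=f_0(y\mid x)+\delta\,\chi(u/h)\,g(y)\Big/\int_0^1g^2 .
\end{aligned}
$$
By construction $\int\Phi f_0\,dy=(1,0,d-v(u))$, so both functions integrate to one. The derivatives of $v$ up to order $r$ are $O(\delta h^{-r-1})=O(c_0)$. Hence the derivatives of $f_0-1$ and $f_1-1$ up to order $r$ are $O(\epsilon+c_0)$. Choose $\epsilon$ small and then $c_0$ small. By (A4), these are densities of laws $F_0,F_1\in\mathcal F$ with $\operatorname{TV}\le Cc_0\le1/2$.

*Step 4: Conflict.* The second block of $\int\Phi f_0\,dy$ shows that $\psi_j(x)=\theta_j+u_j$ under $F_0$. The second and third blocks give
$$
\int gf_0\,dy=-u^\top(d-v(u))=-d^\top u+\delta(1-\chi(u/h)).
$$
Under $F_1$, therefore, $e_g(x)=\delta-d^\top u$ is linear, with target $\delta$. On the other hand, every distribution $G$ on $[0,1]$ satisfies
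$$
|e_g(G)|\le\sum_{j\le\kappa}\Bigl|\int\{V_j(y,\theta_j)-V_j(y,\psi_j(G))\}\,dG\Bigr|\le C\max_{j\le\kappa}|\psi_j(G)-\theta_j| .
$$
After dividing $g$ by its total variation, we obtain a $(c\delta,1/2)$-conflict with a member of $\mathcal E$. The lower bound follows from (A5). ∎

### Proof of Corollary 1

Apply Lemma 4 with $\gamma=\{1-(\kappa+1)\alpha\}/2$, and let $\varepsilon=c\rho_\kappa$ be the size of the conflict. Step 4 of its proof applies to all distributions on $\mathbb R$.

Each percentile interval excludes at most $\alpha B$ ensemble members. Since $(\kappa+1)\alpha<1$, some member has all $\kappa+1$ of its estimands inside the corresponding intervals. That member misses one target by at least $\varepsilon$. So at least one interval either excludes its target or has width at least $\varepsilon$.

Let $A$ be the event that this happens for $\psi_0$. Let $W$ be the largest of the $\kappa+1$ expected widths, each computed under the law that defines its target. The coverage assumption and Markov's inequality give
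$$
1-\gamma\le\mathbb P_1(A)+\mathbb P_0(A^c)\le(\kappa+1)\bigl\{\alpha+o(1)+W/\varepsilon\bigr\}.
$$
Hence $W\ge\varepsilon(\gamma-o(1))/(\kappa+1)$, which proves the claim. ∎
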